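# Convergence and Stability of Proportional-Fair Sharing with Unsaturated Queues

Claude

*Autonomous unpublished manuscript*

## Abstract

We study proportional-fair sharing when data arrives at random and queues can empty. The scheduler passes on any part of a slot that a user cannot fill. Channels and arrivals are jointly stationary and ergodic, and the rates, on one or several channels, are bounded and have a density. We show that there is exactly one equilibrium, for any number of users and any load, although it need not maximize the utility. With infinite buffers, running-average throughputs converge to it almost surely. Discounted throughputs converge to it in the mean as the averaging window, the buffers and the number of elapsed windows grow. This determines the stability region for long windows: apart from a critical case, the scheduler is stable exactly when it would be stable with its weights frozen at the arrival rates. The results extend to gradient rules with smooth, increasing, separable concave utilities. For one channel with one user per slot, we prove convergence up to an explicit error. Four examples show that the main hypotheses cannot simply be dropped. One of them disproves the random-arrival theorem of Kushner and Whiting.

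## 1 Introduction: The Algorithm with Queues

A base station keeps a queue for each of $N$ users. In slot $n$ it can send any vector of amounts of data in a random set $C_n$, which it learns at the start of the slot. The main example has $J$ channels with rates $r_{ik,n}$, whose time can be divided among the users:

$$C_n=\Big\{s:\ s_i=\sum_{k\le J}\alpha_{ik}r_{ik,n},\quad \alpha_{ik}\ge0,\quad \sum_i\alpha_{ik}\le1\Big\}.\tag{1.1}$$

An amount $a_{i,n}$ arrives for user $i$ at the end of slot $n$. Let $Q_{i,n}$ be the queue content, $B_i\le\infty$ the buffer size, $s_{i,n}$ the amount sent, and $\theta_{i,n}$ the throughput. The algorithm is

$$s_n\in\arg\max\{w(\theta_{n-1})\cdot s:\ s\in C_n,\ s\le Q_{n-1}\},\tag{1.2}$$

$$Q_{i,n}=\min\{B_i,\ Q_{i,n-1}-s_{i,n}+a_{i,n}\},\tag{1.3}$$

$$\theta_n=\theta_{n-1}+\epsilon_n(s_n-\theta_{n-1}).\tag{1.4}$$

Either $\epsilon_n=1/n$ (the running average) or $\epsilon_n=\epsilon\in(0,1)$ (the discounted average). Here $w(\theta)=(w_1(\theta_1),\dots,w_N(\theta_N))$, and each $w_i$ is positive, continuous and nonincreasing on $[0,\infty)$. Thus $w$ is the gradient of a separable concave utility $U$.

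Proportional-fair sharing (PFS) has $w_i(\theta_i)=1/(d_i+\theta_i)$ with $d_i>0$. On one channel it serves the users in decreasing order of $r_{i,n}/(d_i+\theta_{i,n-1})$, and when a queue empties, the rest of the slot goes to the next user. If all queues are long, this is the usual rule.

**Earlier work.** When all backlogs are infinite, the throughputs converge to the maximizer of $U$. This is due to Kushner and Whiting [5], Agrawal and Subramanian [1], and Stolyar [11]; see [9] for rates of convergence. Theorem 6.1 of [5] asserts that the limit is still unique and optimal under random arrivals. However, Andrews [2] showed that PFS can be unstable at loads that other schedulers carry, so optimality cannot be expected. We will see that uniqueness also fails in the model of [5].

Wang and Cai [14] study the stability region of utility-based schedulers in unsaturated systems. They give a numerical method for it and observe that it need not be convex. Throughput estimates for on-off traffic are given in [6]. For coupled queues without adaptive weights, sharp stability conditions follow from comparison with partly saturated systems [4, 10, 12]. We know of no earlier proof that the adaptive algorithm, with general unsaturated queues, converges or has only one equilibrium.

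**The method.** We do not use a mean ODE. A lower bound on the throughputs and an upper bound on the queues limit the competition that each user faces. Analyzing one user at a time then improves both bounds. We iterate this step, in the spirit of the dominant systems of [4, 10, 12] and of iterated dominance in supermodular games [8]. The bounds converge to an equilibrium.

These bounds are one-sided. The observation that completes the proof is that the equilibrium system has at least as much data available as the real one, and maximizes a fixed weighted sum of the service in every slot. The real system cannot exceed that sum, so no user can do better than its lower bound.

Section 2 states the assumptions and theorems. Section 3 constructs the limit point, and Section 4 proves convergence and stability. Section 5 treats one user per slot, and Section 6 contains the counterexamples.

## 2 Assumptions and Convergence Theorems

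**Definitions.** Inequalities between vectors are componentwise. For a sequence $\xi$, write $\xi(m,n]=\sum_{m<l\le n}\xi_l$, which is zero if $n\le m$. A *stationary sequence* means a fixed measurable function of the shifted input $\{C_l,a_l\}$. Under (A2.1) below, all such sequences are ergodic.

For a positive weight vector $u$ and $y\in[0,\infty]^N$, put

$$S_n(u,y)=\arg\max\{u\cdot s:\ s\in C_n,\ s\le y\}.\tag{2.1}$$

If this set is a single point, we call that point $s_n(u,y)$. The *service offered* to user $i$, written $c_{i,n}(u,y)$, is the least value of $s_i$ in (2.1) after $y_i$ is replaced by $\infty$. On one channel, without ties,

$$c_i(u,y)=r_i\Big(1-\sum_{j:\,u_jr_j>u_ir_i}y_j/r_j\Big)^+.$$

**Assumptions.**

**A2.1.** *The sequence $\{C_n,a_n;\ n\in\mathbb Z\}$ is stationary and ergodic, $a_n\ge0$, and $0<\lambda_i=Ea_{i,n}<\infty$. Each $C_n$ is a nonempty compact convex subset of a fixed cube $[0,\rho]^N$, and $0\le s'\le s\in C_n$ implies $s'\in C_n$.*

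**A2.2.** *The support function $\sigma_n(\beta)=\max_{s\in C_n}\beta\cdot s$ is submodular: for $\beta,\beta'\ge0$,*

$$\sigma_n(\beta\vee\beta')+\sigma_n(\beta\wedge\beta')\le\sigma_n(\beta)+\sigma_n(\beta').$$

**A2.3.** *For each positive $u$, with probability one, $S_0(u,y)$ is a single point for all $y$.*

**Comments on the assumptions.** No independence is needed between users, between slots, or between channels and arrivals. A *saturated* user is obtained by taking $a_{i,n}=\rho+1$ and $B_i\ge\rho$.

Condition (A2.2) says that raising one user's weight does not increase another's service. It is the Kamke condition of [5] imposed on each slot, and is known in economics as the substitutes condition [3]. It holds for (1.1), since $\sigma(\beta)=\sum_k\max_i\beta_ir_{ik}$ and each maximum is submodular.

Condition (A2.3) holds for (1.1) if the rate matrix has a density. Indeed, for a polytope $C$, the edges of $C\cap\{s\le y\}$ have finitely many possible directions as $y$ varies. So the weights that give a tie for some $y$ form a Lebesgue null set. Multiplying the rates of user $i$ by $t_i$ has the same effect on ties as multiplying $u_i$ by $t_i$. By Fubini's theorem, for fixed $u$ the rate matrices that give a tie also form a null set. Finite rate sets generally violate (A2.3); see Example 4.

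**The limit point.** For a stationary sequence $\gamma$ with values in $[0,\rho]$ and $E\gamma_0>\lambda_i$, define

$$L_i[\gamma]_n=\sup_{m\le n}\{a_{i,m}+(a_i-\gamma)(m,n]\}.\tag{2.2}$$

This is Loynes' finite stationary solution [7] of $Z_n=(Z_{n-1}-\gamma_n)^++a_{i,n}$. If $E\gamma_0\le\lambda_i$, put $L_i[\gamma]=\infty$. An *equilibrium* is a constant vector $x\ge0$ and a stationary sequence $Z$ such that, for all $i$,

$$x_i=\min\{\lambda_i,E\gamma_{i,0}\},\qquad Z_i=L_i[\gamma_i],\qquad\text{where }\gamma_{i,n}=c_{i,n}(w(x),Z_{n-1}).\tag{2.3}$$

**Theorem 2.1.** *Assume (A2.1)–(A2.3). There is exactly one equilibrium $(\bar\theta,\bar Z)$.*

**The sense of convergence.** A *run* is a solution of (1.2)–(1.4), with any $\theta_0\in[0,\rho]^N$, any finite $Q_0$, any buffer sizes and any resolution of ties. Its *scale* is $\ell=1/\epsilon_1+\sum_iQ_{i,0}$.

We say that an inequality holds *eventually* if there are constants $\epsilon_*>0$, $B_*<\infty$ and a finite random variable $\tau\ge1$ with the following property. Almost surely, the inequality holds for all $n\ge\tau\ell$, in every run that has $\min_iB_i\ge B_*$ and uses either the running average or a constant $\epsilon\le\epsilon_*$.

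**Theorem 2.2.** *Assume (A2.1)–(A2.3). For each $\delta>0$ there is a stationary sequence $\Delta\ge 0$ with $E\Delta_0<\delta$ such that $|\theta_n-\bar\theta|\le\Delta_n$ eventually. In particular, for every initial state:*

*(a) With the running average and infinite buffers, $\theta_n\to\bar\theta$ almost surely.*

*(b) With the discounted average, $E|\theta_n-\bar\theta|\to0$ as $\epsilon\to0$, $\epsilon n\to\infty$ and $\min_iB_i\to\infty$. These limits can be taken at any relative speeds, and infinite buffers are allowed.*

**Queues and stability.** Put $\bar u=w(\bar\theta)$. Call user $i$ *underloaded*, *critical* or *overloaded* according as $Ec_{i,1}(\bar u,\bar Z_0)$ is greater than, equal to, or less than $\lambda_i$.

**Theorem 2.3.** *Assume (A2.1)–(A2.3) and infinite buffers. The following hold from every initial state, for the running average and for all sufficiently small constant $\epsilon$.*

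*(a) If user $i$ is underloaded, then $\{Q_{i,n}\}$ is tight.*

*(b) If user $i$ is overloaded, then $\liminf_nQ_{i,n}/n>0$ almost surely.*

*(c) If no user is critical and $\delta>0$, then $\limsup_nP\{|Q_{i,n}-\bar Z_{i,n}|>\delta\}\le\delta$ for each underloaded $i$. Here the bound on $\epsilon$ depends on $\delta$.*

Constant weights are allowed in Theorem 2.1. Let $Z^\lambda$ be the equilibrium queue sequence when the weights are frozen at $w(\lambda)$, and put $\mu_i=Ec_{i,1}(w(\lambda),Z^\lambda_0)$.

**Theorem 2.4.** *In the setting of Theorem 2.3, if $\mu_i>\lambda_i$ for all $i$, then all queues are tight. If $\mu_i<\lambda_i$ for some $i$, then at least one queue grows linearly almost surely.*

This determines stability except when $\min_i(\mu_i-\lambda_i)=0$. As in [4, 12], the criterion involves stationary queues and is not in closed form. The $\mu_i$ are limits of the monotone iteration in Section 3.

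## 3 The Limit Point: Proof of Theorem 2.1

The first lemma concerns a single slot, so we omit $n$. Its proof combines duality with a standard lattice inequality, as in [13].

**Lemma 3.1.** *(a) Suppose that $u'_i\ge u_i$, and that $u'_j\le u_j$ and $y'_j\le y_j$ for $j\ne i$. Then every $s'\in S(u',y')$ satisfies*

$$s'_i\ge\min\{y'_i,c_i(u,y)\}.$$

*In particular, $c_i(u',y')\ge c_i(u,y)$.*

*(b) Fix $u$. Almost surely, for all $y$, the function $c_i$ is continuous at $(u,y)$ and $s_i(u,y)=\min\{y_i,c_i(u,y)\}$.*

**Proof.** The feasible set in (2.1) is $\{s\wedge y:s\in C\}$. It follows that $S$ has a closed graph.

Truncating $y$ at $\rho+1$ does not change the feasible set. After this truncation, the minimax theorem gives

$$\max_{s\in C}u\cdot(s\wedge y)=\min_{0\le\beta\le u}\{\sigma(\beta)+(u-\beta)\cdot y\}.$$

Hence a minimizing $\beta$ and any $s\in S(u,y)$ satisfy

$$\beta\cdot s=\sigma(\beta),\qquad \beta_j=u_j\ \text{ whenever }s_j<y_j.\tag{3.1}$$

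For (a), we can take $y_i=\infty$ and suppose that $s'_i<y'_i$. Let $s\in S(u-\eta e_i,y)$, where $e_i$ is the $i$th unit vector and $\eta>0$ is small. Let $\beta,\beta'$ correspond to $s,s'$ as in (3.1). By (A2.2),

$$(\beta\vee\beta')\cdot s+(\beta\wedge\beta')\cdot s'\le\beta\cdot s+\beta'\cdot s',$$

which is the same as

$$\sum_j(\beta'_j-\beta_j)^+(s'_j-s_j)\ge0.$$

If $j\ne i$ and $\beta'_j>\beta_j$, then $\beta_j<u_j$, so $s_j=y_j\ge s'_j$. Thus the terms with $j\ne i$ are nonpositive. Also $\beta'_i=u'_i>\beta_i$, and so $s'_i\ge s_i$. Letting $\eta\to0$ and using the closed graph gives $s'_i\ge c_i(u,y)$.

Continuity in (b) follows from the closed graph and (A2.3). If $y_i\ge c_i(u,y)$, the maximizer for $y_i=\infty$ remains feasible, so $s_i=c_i$. Otherwise $s_i=y_i$ by (a). ■

**Lemma 3.2.** *Let $\gamma^p,\gamma$ be stationary with values in $[0,\rho]$, and let $E\gamma_0>\lambda_i$. If $\gamma^p_0\to\gamma_0$ in probability, then $L_i[\gamma^p]_0\to L_i[\gamma]_0$ in probability. If $P\{\gamma^p_0\ne\gamma_0\}\to0$, then $P\{L_i[\gamma^p]_0\ne L_i[\gamma]_0\}\to0$.*

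**Proof.** Choose $0<\eta<E\gamma_0-\lambda_i$. By the maximal ergodic inequality, outside an event of probability at most $E|\gamma_0^p-\gamma_0|/\eta$, we have $|\gamma^p-\gamma|(m,0]\le\eta|m|$ for all $m<0$. Outside that event, the terms of both suprema (2.2) are negative for $m<-T$, where $T$ is a finite random variable that does not depend on $p$. The suprema therefore differ by at most $|\gamma^p-\gamma|(-T,0]$. Both assertions follow. ■

We also use the identity

$$E\min\{L_i[\gamma]_{n-1},\gamma_n\}=\min\{\lambda_i,E\gamma_0\}.\tag{3.2}$$

It is trivial if $L_i[\gamma]=\infty$. Otherwise it holds because integrable increments of a finite stationary sequence have mean zero.

**A monotone iteration.** Given a constant $x\ge0$ and a stationary $Z$, define

$$\gamma_{i,n}(t;x,Z)=c_{i,n}\big(w(x_1,\dots,x_{i-1},t,x_{i+1},\dots,x_N),Z_{n-1}\big),\qquad g_i(t)=E\gamma_{i,n}(t;x,Z).$$

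By Lemma 3.1, $g_i$ is continuous and nonincreasing. Define $\Phi(x,Z)=(x^*,Z^*)$ by

$$x_i^*=\min\{\lambda_i,g_i(x_i^*)\},\qquad Z_i^*=L_i[\gamma_i(\lambda_i;x,Z)].\tag{3.3}$$

The first equation has exactly one root.

The fixed points of $\Phi$ are the equilibria. Indeed, the queue equations in (2.3) and (3.3) coincide when $x_i=\lambda_i$, and both say $Z_i=\infty$ when $x_i=g_i(x_i)<\lambda_i$.

Write $(x,Z)\preceq(x',Z')$ if $x\le x'$ and $Z\ge Z'$. By Lemma 3.1(a), $\Phi$ preserves this order. Hence the pairs

$$(x^k,Z^k)=\Phi^k(0,\infty)\tag{3.4}$$

increase in this order to a limit $(\bar\theta,\bar Z)$.

**Proof of Theorem 2.1.** The sequences $\gamma_i(\lambda_i;x^k,Z^k)$ increase to some $\gamma_i^\infty$. If its mean exceeds $\lambda_i$, then $\bar Z_i=L_i[\gamma_i^\infty]$ by Lemma 3.2. Otherwise both sides are infinite. By continuity,

$$\gamma_i(t^k;x^k,Z^k)\to\gamma_i(t;\bar\theta,\bar Z)\qquad\text{whenever }t^k\to t.$$

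Taking $t^k=\lambda_i$ and then $t^k=x_i^{k+1}$ shows that $(\bar\theta,\bar Z)$ is a fixed point of $\Phi$.

Put $\bar s_n=s_n(\bar u,\bar Z_{n-1})$. By Lemma 3.1(b) and (3.2), $E\bar s_n=\bar\theta$. By the definition of $\bar s_n$,

$$\bar u\cdot s\le\bar u\cdot\bar s_n\qquad\text{for all }s\in C_n\text{ with }s\le\bar Z_{n-1}.\tag{3.5}$$

Let $(x,Z)$ be any equilibrium. Since $\Phi$ preserves the order, $x\ge\bar\theta$ and $Z\le\bar Z$. The sequence $s'_n=s_n(w(x),Z_{n-1})$ has mean $x$ and satisfies (3.5). Thus $\bar u\cdot x\le\bar u\cdot\bar\theta$, which forces $x=\bar\theta$. Equality then holds in (3.5) almost surely, and $s'=\bar s$ by (A2.3).

It remains to compare the queues. Suppose that $\bar Z_i$ is finite. Then $Z_i$ and $\bar Z_i$ have the same increments. At some time $\bar Z_{i,n}=a_{i,n}\le Z_{i,n}$, because the mean offered service exceeds $\lambda_i$. Hence $Z_i=\bar Z_i$.

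Suppose that $\bar Z_i=\infty$. The vector obtained from $Z_{n-1}$ by making its $i$th component infinite lies between $\bar s_n$ and $\bar Z_{n-1}$, so $\bar s_n$ is the maximizer for it. Thus $c_{i,n}(\bar u,Z_{n-1})=\bar s_{i,n}$. The mean of this is at most $\lambda_i$, so $Z_i=\infty$. ■

**What the limit optimizes.** By (3.5) and concavity, $\bar\theta$ maximizes $U$ over the long-run throughputs of all policies with $s_n\le\bar Z_{n-1}$. For saturated users the constraint is empty, and we recover the known optimality theorem.

In general the constraint matters. Let two users have the rates $(1,1)$ and $(0,1)$ in alternate slots, with a small continuous random scaling. Let user 1 be saturated, and let user 2 receive $1/3$ before each slot of the first kind. For small $d_i$, PFS serves user 2 at once and delivers about $(2/3,1/3)$ per pair of slots. Waiting one slot would deliver about $(1,1/3)$.

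## 4 Convergence: Proofs of Theorems 2.2–2.4

Call $(x,Z)$ *valid* if there are stationary sequences $X^p\ge0$ and $Y^p$, $p=1,2,\dots$, such that:

- $X^p\to x$ and $Y^p\to Z$ in probability, and $Y^p$ has the same finite components as $Z$;
- for each $p$, eventually $\theta_n\ge X_n^p$ and $Q_n\le Y_n^p$.

Clearly $(0,\infty)$ is valid.

**Forgetting the initial state.** Below, $O(\cdot)$ and $o(\cdot)$ may depend on the input path but not on the run. At a time $n_0=\lceil\tau\ell\rceil$, the quantities $n_0$, $1/\epsilon_{n_0}$ and $Q_{n_0}$ are $O(\ell)$. For a stationary integrable $\xi$, the ergodic theorem gives $\xi(m,n]=(n-m)E\xi_0+o(n)$, uniformly in $0\le m\le n$. We will repeatedly rule out a case by showing that it implies

$$0\le O(\ell)-cn+o(n)\qquad\text{for some }c>0,\tag{4.1}$$

which is false eventually. Note also that $\epsilon_n\le\eta$ eventually, for each $\eta>0$.

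**Proposition 4.1.** *If $(x,Z)$ is valid, then so is $\Phi(x,Z)$.*

**Proof.** Fix a user $i$ and drop its index. Let $\gamma_n^p(t)$ be $\gamma_n(t;x,Z)$ with $x$ and $Z_{n-1}$ replaced by $X_{n-1}^p$ and $Y_{n-1}^p$. By Lemma 3.1(a), for each $p$, eventually

$$s_n\ge\min\{Q_{n-1},\gamma_n^p(t)\}\qquad\text{for all }t\ge\theta_{n-1}.\tag{4.2}$$

By Lemma 3.1(b), if $t^p$ tends in probability to a constant $t$, then

$$\gamma_n^p(t^p)\to\gamma_n(t;x,Z)\quad\text{in probability}.\tag{4.3}$$

For a level $t>0$, put $v_n=(\theta_n-t)/\epsilon_n$. Then

$$v_n=\kappa v_{n-1}+s_n-t,\tag{4.4}$$

where $\kappa=1$ for the running average and $\kappa=1-\epsilon$ for the discounted one. Consequently,

$$-v_n\le-v_m+(t-s)(m,n]\qquad\text{if }\theta_l\le t\text{ for }m\le l\le n.\tag{4.5}$$

Moreover, $-v_m\le t$ if $\theta_{m-1}>t$.

*Step 1: a lower bound on the throughput.* There is nothing to prove if $x^*=0$. Otherwise let $0<t<x^*$, so that $t<\min\{\lambda,g(t)\}$. Fix $p$ such that $\gamma=\gamma^p(t)$ has mean greater than $t$. For an integer $T$, define

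$$f_n=\frac1T\min_{n-T\le k\le n}\{a(n-T,k-1]+\gamma(k,n]\}.$$

Then $0\le f_n\le\rho$. By the ergodic theorem and bounded convergence, $Ef_n\to\min\{\lambda,E\gamma_0\}$ as $T\to\infty$. Fix $T$ with $Ef_n>t$, and require $B_*\ge\rho T$.

Suppose that $s_l\ge\min\{Q_{l-1},\gamma_l\}$ throughout $(n-T,n]$. We claim that $s(n-T,n]\ge Tf_n$. This is clear if $s_l\ge\gamma_l$ throughout. Otherwise let $k$ be the last slot with $s_k<\gamma_k$. That slot empties the queue. If no data was lost in $(n-T,k-1]$, then

$$s(n-T,n]\ge a(n-T,k-1]+\gamma(k,n].$$

If data was lost, then a full buffer was emptied, and $s(n-T,n]\ge\rho T$. The claim follows in both cases.

Take $n_0=\lceil\tau\ell\rceil$ beyond which (4.2) holds. Suppose that $n\ge n_0$ and $\theta_n\le t$. Let $m\ge n_0$ be the least index such that $\theta_l\le t$ on $[m,n]$. Summing the claim over all windows inside $(m,n]$ gives $s(m,n]\ge f(m,n]-\rho T$. By (4.5),

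$$0\le-v_n\le-v_m+\rho T+(t-f)(m,n].$$

The case $m=n_0$ implies (4.1). So, eventually,

$$-v_n\le R_n:=t+\rho T+\sup_{m\le n}(t-f)(m,n],$$

and $R$ is finite and stationary. Thus $\theta_n\ge(t-\eta R_n)^+$ eventually, for each $\eta>0$. Letting $\eta\to0$ and then $t\uparrow x^*$ gives the required lower bounds.

*Step 2: an upper bound on the throughput.* If $g(\lambda)\le\lambda$, then $Z^*=\infty$ and we are done. Suppose that $g(\lambda)>\lambda$. Take $t>\lambda$ so close to $\lambda$ that $g(t)>t$, and fix $p$ such that $\gamma=\gamma^p(t)$ has mean greater than $t$. Put

$$M_n=t+\sup_{m\le n}(t-\gamma)(m,n],\qquad \phi_n=(t-\eta M_{n-1})^+.$$

The sequence $M$ is finite and stationary, and $M_n=o(n)$ by the ergodic theorem. Choose $\eta>0$ so that $E\phi_0>\lambda$. Take $n_0=\lceil\tau\ell\rceil$ beyond which (4.2) holds and $\epsilon_n\le\eta$.

Given $n>n_0$, let $m$ be the last slot in $(n_0,n]$ with $\theta_{m-1}\le t$ and $s_m<\gamma_m$. If there is none, put $m=n_0$. If $m>n_0$, then slot $m$ empties the queue, so $Q_m\le a_m$ and $v_m\le\rho$. In either case,

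$$s_l\ge\gamma_l\qquad\text{whenever }m<l\le n\text{ and }\theta_{l-1}\le t.\tag{4.6}$$

Let $k$ be the first index in $[m,n]$ with $v_k>0$, or $k=n$ if there is none. By (4.4) and (4.6),

$$Q_k+v_k^+\le Q_m+v_m^++\rho+(a-\gamma)(m,k].$$

Suppose that $k<n$. Then (4.5) and (4.6) give $-v_l\le M_l$ on $[k,n]$. Hence $(t-\theta_{l-1})^+\le t-\phi_l$ for $k<l\le n$. For these $l$, (4.4) gives

$$v_l-v_{l-1}\le s_l-t+(t-\theta_{l-1})^+\le s_l-\phi_l.$$

Add $Q_l-Q_{l-1}\le a_l-s_l$, sum over $l$, and use $v_n^+\le v_n+M_n$. The result, which also holds when $k=n$, is

$$Q_n+v_n^+\le Q_m+v_m^++\rho+M_n+(a-\gamma)(m,k]+(a-\phi)(k,n].$$

Both $a-\gamma$ and $a-\phi$ have negative mean, so $m=n_0$ implies (4.1). Therefore, eventually,

$$v_n\le K_n:=2\rho+M_n+\sup_{m\le k\le n}\{a_m+(a-\gamma)(m,k]+(a-\phi)(k,n]\}.$$

By the ergodic theorem in reverse time, the expression in braces tends to $-\infty$ as $m\to-\infty$, uniformly in $k$. So $K$ is finite and stationary. For each $\eta'>0$, eventually $\theta_n\le t+\eta'K_n$.

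*Step 3: the queue.* Let $\eta'\to0$ and then $t\downarrow\lambda$ in Step 2. This gives stationary sequences $t^p\to\lambda$ in probability such that, for each $p$, eventually $\theta_n\le t_n^p$. Put $\tilde\gamma_n^p=\gamma_n^p(t_{n-1}^p)$. By (4.3), $\tilde\gamma^p\to\gamma(\lambda;x,Z)$, so its mean exceeds $\lambda$ for large $p$. By (4.2), eventually

$$Q_n\le(Q_{n-1}-\tilde\gamma_n^p)^++a_n.$$

Iterating from a suitable $n_0=\lceil\tau\ell\rceil$ gives

$$Q_n\le\max\{L[\tilde\gamma^p]_n,\ Q_{n_0}+(a-\tilde\gamma^p)(n_0,n]\}.$$

The second term is eventually negative. The first converges to $Z_n^*$ as $p\to\infty$, by Lemma 3.2. ■

**Proof of Theorem 2.2.** All the pairs (3.4) are valid. For large $k$, $Z^k$ has the same finite components as $\bar Z$. A diagonal choice therefore shows that $(\bar\theta,\bar Z)$ is valid. Let $X^p,Y^p$ be the corresponding bounds. Eventually,

$$\bar u\cdot s_n\le V_n^p:=\max\{\bar u\cdot s:\ s\in C_n,\ s\le Y_{n-1}^p\}.\tag{4.7}$$

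By continuity and bounded convergence, $EV_n^p\to E\,\bar u\cdot\bar s_n=\bar u\cdot\bar\theta$.

Take $z>\bar u\cdot\bar\theta$ and $p$ with $EV_n^p<z$. As in (4.4), the sequence $W_n=(\bar u\cdot\theta_n-z)^+/\epsilon_n$ eventually satisfies $W_n\le(W_{n-1}+V_n^p-z)^+$. Iterating and using (4.1), we find that eventually

$$W_n\le\sup_{m\le n}(V^p-z)(m,n].$$

The right side is finite and stationary. As in Step 3, we obtain stationary sequences $z^p\to\bar u\cdot\bar\theta$ in probability, with $\bar u\cdot\theta_n\le z_n^p$ eventually. Since also $\theta_n\ge X_n^p$, eventually

$$\sum_i\bar u_i|\theta_{i,n}-\bar\theta_i|\le|z_n^p-\bar u\cdot X_n^p|+\sum_i\bar u_i|X_{i,n}^p-\bar\theta_i|.$$

The right side is stationary and tends to zero in probability as $p\to\infty$. The left side is bounded, so truncation gives $\Delta$.

Part (b) follows because $n/\ell\to\infty$. For (a), the times $n_j$ at which $\Delta_n\le2\delta$ have a positive density, so $n_{j+1}/n_j\to1$. The running average moves by $O(1/n)$ in slot $n$. Hence $\limsup_n|\theta_n-\bar\theta|\le2\delta$ almost surely, and $\delta$ is arbitrary. ■

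**Proof of Theorem 2.3.** Part (a) follows from the eventual bound $Q_{i,n}\le Y_{i,n}^p$, whose right side is finite and stationary.

In (b) we have $\bar\theta_i<\lambda_i$. For the running average, $s(0,n]/n=\theta_n$. For the discounted average,

$$s(0,n]=\sum_{l=1}^n\theta_{l-1}+(\theta_n-\theta_0)/\epsilon.$$

In both cases Theorem 2.2 gives $\limsup_ns_i(0,n]/n\le\bar\theta_i+\delta$. Choose $\delta<\lambda_i-\bar\theta_i$.

For (c), validity supplies the upper bound. For the lower bound, consider the maps $F_n(y)=y-s_n(\bar u,y)+a_n$. Their components are $(y_i-c_{i,n}(\bar u,y))^++a_{i,n}$, so they are nondecreasing. Let $y^0$ be zero for underloaded users and infinite for the others. Then

$$H_n^T=F_n\circ\dots\circ F_{n-T+1}(y^0)$$

increases with $T$ to a stationary $H_n\le\bar Z_n$, and $H_n=F_n(H_{n-1})$.

The mean of $s_n(\bar u,H_{n-1})$ is at least $\bar\theta$. This follows from stationarity for the finite components and from Lemma 3.1(a) for the others. By (3.5) and (A2.3), this service equals $\bar s_n$. As in the proof of Theorem 2.1, $H=\bar Z$.

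Fix $T$ so that $H_n^T$ is close to $\bar Z_n$ with high probability. By (b), the overloaded queues exceed $\rho$ for all large $n$, so they can be treated as infinite. The closed graph and (A2.3) show that $S_n(u,y)$ tends to $s_n(\bar u,y)$ as $u\to\bar u$, uniformly in $y$ in the compact set $[0,\infty]^N$. They also show that $F_n$ is uniformly continuous in the finite components. By Theorem 2.2, for large $n$ and small step size, $Q_n$ is therefore close with high probability to

$$F_n\circ\dots\circ F_{n-T+1}(Q_{n-T})\ge H_n^T.$$

This proves (c). ■

**Proof of Theorem 2.4.** If all $\mu_i>\lambda_i$, then $(\lambda,Z^\lambda)$ solves (2.3). It is therefore the equilibrium, and every user is underloaded.

If $\bar\theta=\lambda$, then $(\lambda,\bar Z)$ is also the equilibrium for the frozen weights, and (2.3) gives $\mu\ge\lambda$. Thus $\mu_i<\lambda_i$ implies $\bar\theta_j<\lambda_j$ for some $j$, and that user is overloaded. Apply Theorem 2.3. ■

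## 5 Extension: One User per Slot

Suppose that there is one channel and that slots cannot be divided. The scheduler selects a nonempty queue with the largest $r_{i,n}/(d_i+\theta_{i,n-1})$ and sends $s_{i,n}=\min\{r_{i,n},Q_{i,n-1}\}$. The rest of the slot is wasted. Equations (1.3) and (1.4) are unchanged.

The limit need no longer be unique (Example 1). However, the ambiguity is small when the mean burst sizes $b_i=E[a_{i,0}\mid a_{i,0}>0]$ are large compared with the capacity of a slot.

**Theorem 5.1.** *Assume (A2.1), and that $P\{r_{i,0}=tr_{j,0}>0\}=0$ for all $t>0$ and $i\ne j$. There is a constant vector $\hat\theta\le\lambda$ such that Theorem 2.2 holds for this scheduler, with $|\theta_n-\bar\theta|$ replaced by the distance from $\theta_n$ to*

$$\Big\{\theta\ge\hat\theta:\ \sum_i\frac{\theta_i-\hat\theta_i}{d_i+\hat\theta_i}\le\sum_{j:\,\hat\theta_j=\lambda_j}\frac{\rho}{b_j}\Big\}.\tag{5.1}$$

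**Proof.** Replace the offered service by

$$\hat c_i(u,y)=r_i\,I\{u_ir_i>u_jr_j\text{ for all }j\ne i\text{ with }y_j>0\}.$$

The inequalities of Lemma 3.1(a) are immediate for this scheduler. Since $\hat c_i$ is discontinuous in $y$, we now take convergence of queue and service sequences to mean equality with probability tending to one.

With this meaning, (4.3) holds by the absence of ties, and the second assertion of Lemma 3.2 replaces the first. The increasing service sequences in the proof of Theorem 2.1 also converge in this sense, because they take only the values $0$ and $r_{i,n}$. These are the only uses of continuity in the existence proof and in Proposition 4.1. Hence (3.4) converges to a valid solution $(\hat\theta,\hat Z)$ of (2.3), with $\hat c$ in place of $c$.

Put $\hat u=w(\hat\theta)$ and $\hat\gamma_{j,n}=\hat c_{j,n}(\hat u,\hat Z_{n-1})$. In place of (4.7), use

$$V_n^p=\max_j\hat u_jr_{j,n}I\{Y_{j,n-1}^p>0\}.$$

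Its limit in probability is

$$\sum_j\hat u_j\hat\gamma_{j,n}I\{\hat Z_{j,n-1}>0\}\le\sum_j\hat u_j\min\{\hat Z_{j,n-1},\hat\gamma_{j,n}\}+\rho\sum_j\hat u_jI\{0<\hat Z_{j,n-1}<\hat\gamma_{j,n}\}.$$

By (3.2), the first sum on the right has mean $\hat u\cdot\hat\theta$.

The event in the last sum is possible only if $\hat Z_j$ is finite, and then $\hat\theta_j=\lambda_j$ and $\hat u_j\le1/\lambda_j$. The event empties queue $j$, so there is an arrival between any two occurrences. Its probability is therefore at most $P\{a_{j,0}>0\}=\lambda_j/b_j$. Thus $\lim_pEV_n^p\le\hat u\cdot\hat\theta+D$, where $D$ is the right side of the inequality in (5.1).

The proof of Theorem 2.2 now gives eventual bounds $\theta_n\ge X_n^p$ and $\hat u\cdot\theta_n\le z_n^p$, with $X^p\to\hat\theta$ and $z^p\to\hat u\cdot\hat\theta+D$. These bound the distance to (5.1) by a stationary sequence that tends to zero in probability. Parts (a) and (b) follow as before. ■

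## 6 Counterexamples

Each example uses PFS with equal small $d_i$ and a repeating frame of slots. A uniformly random phase makes the input stationary and ergodic, and we condition on a frame starting at slot 1. A rate vector denotes the set (1.1) with one channel.

In Examples 1–3, each coordinate of $C_n$ is also multiplied by an independent factor, uniform on $[1,1+\eta]$. This gives (A2.3), by the scaling argument of Section 2. Each of these examples has two patterns of decisions, A and B. Near the throughput that a pattern produces, the scheduler follows that pattern by strict inequalities. So, for small $d_i$, $\eta$ and $\epsilon$, a discounted run started at either throughput stays within $O(\eta+\epsilon)$ of it forever.

**Example 1: the random-arrival model of [5].** That model serves one nonempty queue per slot. It updates $\theta_i$ with the nominal rate instead of the amount sent, and freezes $\theta_i$ while queue $i$ is empty.

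Take two users and a frame of four slots, with rates

$$(1,1),\quad(12,83),\quad(14,0),\quad(0,17).$$

User 1 receives 16 units before every slot. User 2 receives one unit before slot 1 and 15 units before slot 3. The buffers can have any sizes of at least 16.

- **A.** User 1 wins slot 1 and user 2 wins slot 2. Queue 2 is nonempty in all four slots and is charged $0,83,0,17$. Thus $\theta=(15/4,25)$. This is consistent, since $1/\theta_1>1/\theta_2$ and $12/\theta_1<83/\theta_2$.
- **B.** User 2 wins slot 1, which leaves slot 2 to user 1. Queue 2 is nonempty in three slots and is charged $1,0,17$. Thus $\theta=(13/2,6)$. This is consistent, since $1/\theta_1<1/\theta_2$.

Conditions (A6.1)–(A6.3) of [5] hold. Queue 1 never empties, and slot 4 always empties queue 2, so for fixed $\theta$ the frames are independent and identically distributed. The mean rates are Lipschitz in $\theta$, because the random factors have bounded densities and $d_i>0$. Slots 3 and 4 bound the mean rates away from zero. Finally, the probability that a small change in $\theta$ alters one of finitely many decisions is uniformly small.

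Hence the unique limit asserted in [5, Theorem 6.1] does not exist in general. For the scheduler of Section 5, the same two patterns persist, at $(15/4,4)$ and $(13/2,4)$.

**Example 2: small buffers.** Use (1.2)–(1.4) with $B_1=B_2=4$ and the rates

$$(4,4),\quad(4,0),\quad(2,4),\quad(0,1).$$

Four units arrive for user 1 before slots 1 and 3, and for user 2 before slots 1 and 4.

- **A.** User 1 wins slot 1 and user 2 wins slot 3. Then $4\theta=(4,5)$, and indeed $4/4>4/5>2/4$.
- **B.** User 2 wins slot 1, and user 1 uses slots 2 and 3. Then $4\theta=(6,5)$, and indeed $4/6<4/5$.

All of (A2.1)–(A2.3) hold, so Theorem 2.2 needs its condition on the buffers.

**Example 3: failure of (A2.2).** Take three users with infinite buffers, of whom users 1 and 3 are saturated. Slot 1 has rates $(2,2,0)$. Slot 2 allows any vector below a mixture of $(6,0,0)$ and $(0,2,5)$. Slot 3 allows any vector below $(38,40,40)$. User 2 receives 2 units before slot 1 and 40 units before slot 3.

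- **A.** User 1 wins slot 1, and users 2 and 3 share slot 2. Then $3\theta=(40,42,45)$, and indeed $2/40>2/42$ and $2/42+5/45>6/40$.
- **B.** User 2 wins slot 1 and user 1 wins slot 2. Then $3\theta=(44,42,40)$, and indeed $2/44<2/42$ and $6/44>5/40$.

The saturated theory does not need the Kamke condition [11]. With queues, it cannot simply be dropped.

**Example 4: failure of (A2.3).** Use the running average, infinite buffers and no random factors. User 3 is saturated. Slots 1 and 2 have rates $(1,1,0)$ and $(1,0,1)$, and slot 3 allows any vector in $[0,2]^3$. Users 1 and 2 each receive one unit before slot 1. Before slot 3, each independently receives one more unit with probability $1/2$.

Slot 3 empties queues 1 and 2. So the total sent to user 1 minus the total sent to user 2, observed at the ends of frames, is a symmetric random walk. User 1 wins slot 1 when the walk is negative and loses it when the walk is positive.

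For large $n$ we have $\theta_{1,n}<\theta_{3,n}$, since $\theta_{1,n}\to1/2$ and $\liminf_n\theta_{3,n}\ge2/3$. User 3 then gets slot 2 exactly when user 1 has won slot 1. Hence $3\theta_{3,n}-2$ is, up to $o(1)$, the fraction of frames in which the walk is negative.

This fraction converges in distribution to the arcsine law. By the Hewitt–Savage zero-one law, it almost surely has no limit. Thus ties, which are harmless for saturated users [11], can prevent convergence when queues empty.
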